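# SENSITIVITY ANALYSIS OF PLANAR FOURTH-ORDER OBSTACLE PROBLEMS WITH ANALYTIC DATA

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The set of $H^2$ functions lying above an obstacle is not polyhedric, and differentiability results for the associated variational inequalities have relied on assumptions about the unknown contact set. We show that in the plane no assumption on its geometry is needed, provided that contact stays away from the boundary and the reference data are real analytic near the contact set. The normal cone mapping is then proto-differentiable, with an explicit proto-derivative. Consequently the solutions of the plate obstacle problem, and of the state-constrained linear-quadratic Poisson control problem, are Hadamard directionally differentiable at such data under arbitrary perturbations. The proof rests on a unique continuation theorem for the contact force. Analyticity cannot be replaced by infinite differentiability.

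## 1. INTRODUCTION

A basic question about a constrained problem is whether its solutions respond to a change of data at a well-defined first-order rate. Levy and Rockafellar [1, Theorem 4.1] reduced this question, for generalized equations in Banach spaces, to a property of the set-valued term. They showed that the quasi-solution mapping

$$(1.1.1)\qquad G(p,z)=\{u \mid z-F(p,u)\in M(p,u)\}$$

is proto-differentiable whenever $F$ is semi-differentiable and $M$ is proto-differentiable. Its proto-derivative is found by replacing $F$ and $M$ with their derivatives. In a variational inequality, $M$ is a normal cone mapping. For nonlinear programs, its proto-differentiability follows from smoothness and a constraint qualification, however degenerate the solution may be [1, Example 4.2]. In function spaces one would like theorems of the same kind, with hypotheses on the data and not on the solution.

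Mignot [2] and Haraux [3] supplied such a theorem for polyhedric sets, which include obstacle constraints in $H^1$. It does not cover the next classical case,

$$(1.1.2)\qquad f-(\Delta^2+c)u\in N_K(u),\qquad K=\{u\in\mathscr X\mid u\ge\psi\},$$

where $c\ge0$ is constant and $\mathscr X$ is $H^2_0(\Omega)$ or $H^2(\Omega)\cap H^1_0(\Omega)$. This describes an elastic plate above an obstacle. It is also the optimality condition of the model elliptic control problem with a pointwise state constraint.

Rao and Sokołowski [4] obtained directional differentiability for the plate when the support of the contact force is "admissible", meaning that functions vanishing on it can be approximated by functions vanishing near it. This excludes contact along a curve. Figueiredo and Leal [5] carried the polyhedric approach to nonlinear plates. By results of Do [6] and of Christof and Wachsmuth [7], differentiability is equivalent to twice epi-differentiability of the indicator of $K$. The second-order behavior of pointwise state constraints is singled out for further study in [8].

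We settle the question for analytic data in the plane. Suppose that $\psi<0$ on $\partial\Omega$. Let $\bar u$ solve (1.1.2), let $w=\bar u-\psi$ be the gap, and let $\mu=(\Delta^2+c)\bar u-f$ be the contact force. Put $Z=\{w=0\}$ and $S=\operatorname{supp}\mu$. Theorem 5.1 states that if $f-(\Delta^2+c)\psi$ is real analytic near $Z$, then $N_K$ has the proto-derivative $\frac12\partial Q$, where

$$(1.1.3)\qquad Q(v)=\begin{cases}\displaystyle\int\frac{|\nabla v|^2}{\Delta w}\,d\mu&\text{if } v\ge0\text{ on }Z\text{ and }v=0\text{ on }S,\\ +\infty&\text{otherwise.}\end{cases}$$

Here $0/0=0$ and $s/0=+\infty$ for $s>0$. We assume no sign condition on the load, no strict complementarity, and no regularity of $Z$ or $S$. The perturbations need not be analytic.

The integrand in (1.1.3) is the envelope term of semi-infinite programming (see Kawasaki [9] and Bonnans and Shapiro [10]). The difficulty lies at points of $S$ where $\Delta w=0$ and $\mu$ is extremely small. Formula (1.1.3) does not see these points, yet for $C^\infty$ data they can destroy differentiability (Example 5.4). Our main step shows that for analytic data they are too few to matter. It uses the idea behind Pringsheim's theorem, that positivity prevents cancellation in Taylor coefficients, within a Newton iteration on shrinking discs of the kind introduced by Kolmogorov. For the second-order obstacle problem in the plane, rigidity caused by analyticity is known from the work of Sakai [11]. Our argument is also planar, and we make no claim in higher dimensions.

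In §2 we collect definitions and regularity estimates. In §3 we derive (1.1.3) for directions whose gradient vanishes at the degenerate points. Section 4 contains the unique continuation results, and §5 the main theorem and two examples.

## 2. EPI-DERIVATIVES AND THE CONTACT FORCE

Throughout, $\Omega\subset\mathbb R^2$ is a bounded Lipschitz domain, $\mathscr X$ and $K$ are as above, and $\psi\in H^2(\Omega)$ is negative on $\partial\Omega$. We fix $\bar u\in K$ and $-\mu\in N_K(\bar u)\subset\mathscr X^*$. The gap $w$ is continuous on $\overline\Omega$, the set $Z$ is compact in $\Omega$, and $\mu$ is a nonnegative measure with support $S\subset Z$. We assume that

$$(2.0.1)\qquad \Delta^2w+cw=\mu+g$$

in an open set $O$ with $Z\subset O\subset\Omega$, where $c\ge0$ is constant and $g$ is locally bounded. Analyticity of $g$ is first used in §4. We write $u_B$ and $u_{\partial B}$ for the means of a function over a disc and its boundary.

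**Definition 2.1.** Put $Q_t(v)=\frac2t\int v\,d\mu$ if $w+tv\ge0$, and $Q_t(v)=+\infty$ otherwise. The indicator of $K$ is *twice epi-differentiable* at $\bar u$ relative to $-\mu$ if $Q_t$ Mosco converges to some $Q_0$ as $t\downarrow0$. This means that, for every $t_k\downarrow0$ and $v\in\mathscr X$, we have $\liminf Q_{t_k}(v_k)\ge Q_0(v)$ whenever $v_k\rightharpoonup v$, and $Q_{t_k}(v_k)\to Q_0(v)$ for some $v_k\to v$.

As in [1], a multifunction is *proto-differentiable* if the graphs of its difference quotients converge in the Painlevé–Kuratowski sense. *Semi-differentiable* means Hadamard directionally differentiable.

**Proposition 2.2** (Do [6]). *The mapping $N_K$ is proto-differentiable at $\bar u$ relative to $-\mu$ if and only if $Q_t$ Mosco converges to some $Q_0$. Its proto-derivative is then $\frac12\partial Q_0$.*

"Quasi-everywhere" (q.e.) means outside a set of zero $H^1$-capacity. We use the following standard facts [12].

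- Countable sets have zero capacity, and nonnegative measures in $H^{-1}$ do not charge sets of zero capacity.
- An $H^1$ function has Lebesgue points q.e. Its precise representative, which we always take, is quasi-continuous.
- For a finite measure $\sigma$, the integral $\int_0^1\sigma(B_r(x))\,dr/r$ is finite for q.e. $x$.

For $u\in H^2$ and $x,y$ in a disc $B$ of radius $r$, the Sobolev inequality gives

$$(2.2.1)\qquad |u(y)-u(x)-(\nabla u)_B\cdot(y-x)|\le Cr^2\big((|D^2u|^{3/2})_B\big)^{2/3}\le Cr\|D^2u\|_{L^2(B)}.$$

Hence $u$ is differentiable at every Lebesgue point of $\nabla u$.

**Proposition 2.3** (Hedberg, Netrusov; see [12, Theorem 9.1.3]). *Let $A\subset\mathbb R^2$ be compact, and let $u\in H^2(\mathbb R^2)$ satisfy $u=0$ on $A$ and $\nabla u=0$ q.e. on $A$. Then $u$ is an $H^2$-limit of functions $\eta u$ with $\eta\in C_c^\infty(\mathbb R^2\setminus A)$ and $0\le\eta\le1$.*

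The next lemma is a scale-invariant form of the regularity theorems of Frehse [13] and Caffarelli and Friedman [14], and is proved by their method.

**Lemma 2.4.** *We have $w\in H^3_{\rm loc}(O)\cap C^{1,1}_{\rm loc}(O)$ and $\mu\in H^{-1}$. The limit $a(x)=\lim_{r\downarrow0}(\Delta w)_{B_r(x)}$ exists throughout $O$, and $a\ge0$ on $Z$. For concentric discs with $\overline B_{4r}\subset O$, put*

$$N(r)=r^{-2}w_{B_{4r}}+r^2\sup_{B_{4r}}|g-cw|.$$

*Then, with an absolute constant $C$ and for all $\gamma\in H^1(B_r)$,*

$$(2.4.1)\qquad |D^2w|\le CN(r)\ \text{ on }B_r,\qquad \int_{B_r}|\gamma-\gamma_{B_r}|^2d\mu\le CN(r)\int_{B_r}|\nabla\gamma|^2 .$$

*Proof.* By scaling, take $r=1$ and write $N=N(1)$. Testing (2.0.1) with a cutoff gives $\mu(\overline B_3)\le CN$. Let $\mu_s$ be the restriction of $\mu$ to $\overline B_s$. The potential $U_s=\frac1{2\pi}\log(8/|\cdot|)*\mu_s$ is nonnegative on $B_4$ for $s\le3$.

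The fundamental solution $E_0=\frac1{8\pi}|x|^2(\log(|x|/8)-1)$ of $\Delta^2$ has Hessian bounded above on $B_8$. By interior estimates, $h=w-E_0*\mu_3$ has norm at most $CN$ in $C^2(\overline B_{5/2})$. On that disc, therefore, $D^2w\le CN\,\mathrm{Id}$ and $\Delta w=\Delta h-U_3$. Since $U_3$ is superharmonic, $a=\Delta h-U_3$ pointwise, with the value $-\infty$ allowed for the moment. The identity

$$(2.4.2)\qquad w_{\partial B_r(x)}=w(x)+\frac12\int_0^r s\,(\Delta w)_{B_s(x)}\,ds$$

shows that $a\ge0$ on $Z$.

Thus $U_2\le U_3\le CN$ on the support of $\mu_2$, and the maximum principle for logarithmic potentials gives $U_2\le CN$ everywhere. As $U_3-U_2\le CN$ on $B_1$, we get $\Delta w\ge-CN$ there, and the first estimate follows. Bounded superharmonic functions belong to $H^1_{\rm loc}$, which gives $w\in H^3_{\rm loc}$ and $\mu\in H^{-1}$.

Finally, test $-\Delta U_2=\mu_2$ with $\phi^2/(U_2+N)$. This gives $\int\phi^2d\mu_2\le CN\int|\nabla\phi|^2$ for $\phi\in C^\infty_c(B_4)$, and hence for $\phi\in H_0^1(B_4)$. Apply it to an extension of $\gamma-\gamma_{B_1}$. □

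In (1.1.3), $\Delta w$ stands for $a$. Note also that $\nabla w=0$ on $Z$, and that $H^1$ maps continuously into $L^2(\mu)$.

**Lemma 2.5.** *Quasi-everywhere on $S$ we have $0\le D^2w\le a\,\mathrm{Id}$. If $v\in\mathscr X$ vanishes on $S$, then $D^2w\,\nabla v=a\nabla v$ q.e. on $S$.*

*Proof.* At q.e. $x\in S$, the functions $\partial_1w$, $\partial_2w$ and $v$ are differentiable and $x$ is not isolated in $S$. All three vanish on $S$, so their gradients are orthogonal to a nonzero vector of the contingent cone $T_S(x)$. They are therefore multiples of one unit vector $n$, and symmetry gives $D^2w=a\,n\otimes n$. □

## 3. THE SECOND-ORDER EPI-DERIVATIVE

Both inequalities in Definition 2.1 will come from deforming the domain, an operation that preserves nonnegativity. Let $\xi\in C_c^\infty(O;\mathbb R^2)$. Since $w\in H^3_{\rm loc}$, the function

$$t^{-2}[w(x+t\xi)-w-t\xi\cdot\nabla w]=\int_0^1(1-s)D^2w(x+st\xi)(\xi,\xi)\,ds$$

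converges in $H^1$ to $\frac12D^2w(\xi,\xi)$ as $t\to0$. Hence

$$(3.0.1)\qquad \frac2{t^2}\int w(x+t\xi)\,d\mu\to\int D^2w(\xi,\xi)\,d\mu .$$

**Proposition 3.1.** *If $t_k\downarrow0$ and $v_k\rightharpoonup v$ in $\mathscr X$, then $\liminf Q_{t_k}(v_k)\ge Q(v)$.*

*Proof.* We may assume that $Q_{t_k}(v_k)$ is bounded. Then $v_k\ge0$ on $Z$ and $\int v_k\,d\mu\to0$. Uniform convergence gives $v\ge0$ on $Z$ and $v=0$ on $S$.

The quotients $[v_k(x-t_k\xi)-v_k(x)]/t_k$ are bounded in $H^1$ and converge in $L^2$ to $-\xi\cdot\nabla v$, so they converge weakly in $H^1$. Integrate $(w+t_kv_k)(x-t_k\xi)\ge0$ against $\mu$, and use (3.0.1) and Lemma 2.5. The result is

$$\liminf Q_{t_k}(v_k)\ge\int(2\xi\cdot\nabla v-a|\xi|^2)\,d\mu .$$

By density this holds for all $\xi\in L^2(\mu)$. Take $\xi=\nabla v/(a+\varepsilon)$ and let $\varepsilon\downarrow0$. □

For the reverse inequality we must change the slope of a function on $S$ without changing its sign. This is done by a regularization of Whitney type.

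**Lemma 3.2.** *Suppose that $S\neq\emptyset$, and that $u\in H^2(\mathbb R^2)$ has compact support and vanishes on $S$. To each $\gamma\in H^1(\mathbb R^2)$ one can assign $u^\gamma=\Theta u\in H^2$, with $|\Theta|\le1$, so that:*

(a) *$\Theta\ge0$ if $\gamma\ge0$, and $u^\gamma=u$ if $\gamma=|\nabla u|$;*

(b) *$\gamma_j\rightharpoonup\gamma$ in $H^1$ implies $u^{\gamma_j}\rightharpoonup u^\gamma$ in $H^2$;*

(c) *if $|\gamma|\le|\nabla u|$, then $\nabla u^\gamma=\gamma\nabla u/|\nabla u|$ q.e. on $S$, read as $0$ where $\nabla u=0$.*

*Proof.* For $s>0$ let $\theta(s,q)$ be the projection of $q/s$ onto $[-1,1]$, and put $\theta(0,q)=1$. Since $s\theta(s,q)$ is $1$-Lipschitz in each variable,

$$(3.2.1)\qquad s|\theta(s,q)-\theta(s',q')|\le|q-q'|+2|s-s'|.$$

For a disc $B$ put $s_B=|\nabla u|_B$ and $\theta_B=\theta(s_B,\gamma_B)$. For $k\in\mathbb Z$, let $\Theta_k$ be the mollification at radius $2^{-k}$ of $y\mapsto\theta_{B_{2^{-k}}(y)}$. Write $\delta=\operatorname{dist}(\cdot,S)$. Choose smooth $\phi_k$ with values in $[0,1]$, equal to $1$ on $\{\delta\le2^{-k}\}$ and to $0$ on $\{\delta\ge2^{1-k}\}$, with $|D^i\phi_k|\le C2^{ik}$ for $i=1,2$. Define the locally finite convex combination

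$$\Theta^{(n)}=\phi_n\Theta_n+\sum_{k<n}(\phi_k-\phi_{k+1})\Theta_k .$$

Let $H=[\mathcal M(|D^2u|+|\nabla\gamma|)^{3/2}]^{2/3}$, where $\mathcal M$ is the Hardy–Littlewood maximal operator. Then $\|H\|_{L^2}\le C(\|u\|_{H^2}+\|\gamma\|_{H^1})$.

Fix $x$, and put $\rho=\max(\delta(x),2^{-n})$ and $B=B_{4\rho}(x)$. Every disc $B'$ entering $\Theta^{(n)}$ or its derivatives at $x$ lies in $B$ and has radius at least $\rho/2$. Poincaré's inequality, (3.2.1) and $|\theta|\le1$ give $(s_B+\rho H(x))|\theta_{B'}-\theta_B|\le C\rho H(x)$. Subtracting the constant $\theta_B$ before differentiating, we obtain

$$(s_B+\rho H(x))\,|D^i\Theta^{(n)}(x)|\le C\rho^{1-i}H(x)\qquad(i=1,2).$$

Since $B$ meets $S$, (2.2.1) and Poincaré's inequality give $|u(x)|/\rho+|\nabla u(x)|\le C(s_B+\rho H(x))$ for a.e. $x$. Therefore $|D^2(\Theta^{(n)}u)|\le CH$.

Off $S$, the values $\Theta^{(n)}(x)$ are eventually constant. Call the limit $\Theta(x)$, and put $\Theta=1$ on $S$. Then $\|\Theta u\|_{H^2}\le C(\|u\|_{H^2}+\|\gamma\|_{H^1})$. Statement (a) is clear. Statement (b) follows from this bound and pointwise convergence, because $\theta$ is continuous in $q$.

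For (c), let $x\in S$ be a Lebesgue point of $\nabla u$, $\nabla u^\gamma$ and $\gamma$. Since $|u^\gamma|\le|u|$, the derivative of $u^\gamma$ at $x$ vanishes in every direction in which that of $u$ does. Suppose that $\nabla u(x)\ne0$, and put $y=x+r\nabla u(x)/|\nabla u(x)|$. Then $r/2\le\delta(y)\le r$ for small $r$, so $\Theta(y)\to\gamma(x)/|\nabla u(x)|$ as $r\downarrow0$. This identifies the remaining derivative. □

**Proposition 3.3.** *Suppose that $Q(v)<\infty$ and*

$$(3.3.1)\qquad \nabla v=0\quad\text{q.e. on }S\cap\{a=0\}.$$

*Then there are $v_t\to v$ in $\mathscr X$ with $\limsup_{t\downarrow0}Q_t(v_t)\le Q(v)$.*

*Proof.* Let $Q^+(v)$ be the infimum of $\limsup Q_t(v_t)$ over all families $v_t\to v$. By a diagonal argument the infimum is attained and $Q^+$ is lower semicontinuous. Being convex, $Q^+$ is weakly lower semicontinuous. Fix $\chi\in C_c^\infty(O)$ with $0\le\chi\le1$ and $\chi=1$ near $Z$.

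*Step 1.* Let $v=\xi\cdot\nabla w+v_0$, where $\xi\in C_c^\infty(O;\mathbb R^2)$, $v_0\ge0$ on $Z$, $v_0=0$ on $S$, and $\nabla v_0=0$ q.e. on $S$. We claim that

$$(3.3.2)\qquad Q^+(v)\le\int D^2w(\xi,\xi)\,d\mu .$$

By lower semicontinuity and Proposition 2.3, applied to $\chi v_0$, we may assume that $v_0=0$ near $S$. Add to $v_0$ a small multiple of a nonnegative function in $C_c^\infty(\Omega\setminus S)$ that is positive on $Z\cap\operatorname{supp}v_0$. We may then also assume that $v_0\ge0$ near $Z$, so that $w+tv_0\ge0$ for small $t$. The functions

$$v_t=t^{-1}[(w+tv_0)(x+t\xi)-w(x)]$$

converge to $v$ in $\mathscr X$, and (3.0.1) gives (3.3.2). If $S$ is empty, this finishes the proof.

*Step 2.* We show that (3.3.2) also holds if $v\ge0$ on $Z$, $v=0$ on $S$, and $\nabla v=D^2w\,\xi$ q.e. on $S$, for some $\xi\in H^1\cap L^\infty$ with compact support in $O$.

Put $u_i=\chi\partial_iw$, and fix $\Lambda>\|\xi\|_\infty$. For $H^1$ fields $\xi'$ bounded by $\Lambda$, define

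$$T\xi'=\Lambda\sum_{i=1}^2u_i^{\gamma_i},\qquad\gamma_i=\xi_i'|\nabla u_i|/\Lambda .$$

By Lemma 3.2, $T\xi'=0$ on $Z$ and $\nabla T\xi'=D^2w\,\xi'$ q.e. on $S$. Let $\xi^j$ be mollifications of $\xi$. Then $v-T\xi+T\xi^j$ converges weakly to $v$, and it has the form required in Step 1 with the field $\xi^j$. Since $\xi^j\to\xi$ in $L^2(\mu)$, (3.3.2) follows.

*Step 3.* Let $v$ be as in the statement. Put $u=\chi v$ and $\gamma=|\nabla u|$. Choose an open set $O'$ of small capacity such that $\gamma$ and $a$ are continuous on $S\setminus O'$, and $\gamma=0$ at the zeros of $a$ in $S\setminus O'$. Choose $\phi\ge0$, small in $H^1$, with $\phi=1$ on $O'$. On the compact set $(S\setminus O')\cap\{\gamma\ge\varepsilon\}$, the function $a$ has a positive lower bound.

The functions $(\min(\gamma,m)-\varepsilon-m\phi)^+$ therefore supply a sequence $\gamma_j\to\gamma$ in $H^1$ with the following properties. Each $\gamma_j$ is bounded, $0\le\gamma_j\le\gamma$, and $\gamma_j=0$ q.e. on $S\cap\{a<\delta_j\}$ for some $\delta_j>0$.

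Put $v_j=v-u+u^{\gamma_j}$. By Lemma 3.2, $v_j\rightharpoonup v$ and $Q(v_j)\le Q(v)$. Let $\pi$ be the projection onto the disc of radius $\|\gamma_j\|_\infty$, and put $\xi=\chi\,\pi(\nabla v_j)/\max(a,\delta_j)$. Lemma 2.5 gives $D^2w\,\xi=\nabla v_j$ q.e. on $S$. Step 2 now yields $Q^+(v_j)\le Q(v_j)$, and so $Q^+(v)\le Q(v)$. □

## 4. UNIQUE CONTINUATION FOR THE CONTACT FORCE

In this section $g$ is real analytic in $O$. We write $z=x_1+ix_2$, and discs $B_r$ are centered at $0$. Solving term by term in powers of $c$ gives a fundamental solution $E$ of $\Delta^2+c$ with

$$E=|z|^2\big[\alpha_0(c|z|^4)\log|z|+\beta_0(c|z|^4)\big],\qquad \Delta E=\frac1{2\pi}\alpha_1(c|z|^4)\log|z|+\beta_1(c|z|^4).$$

Here $\alpha_i,\beta_i$ are real entire functions independent of $c$, and $\alpha_1(0)=1$. We have $w=W+E*\mu$, with $W$ analytic in $O$.

Put $I_k(x)=\int|y-x|^{-k}d\mu(y)$. On bounded sets, $|D^\beta E(z)|\le C_\beta|z|^{2-|\beta|}$ for $|\beta|\ge3$. If $k\ge2$ and $I_k(x)<\infty$, we therefore *define* the derivatives of $w$ at $x$ up to order $k+2$, and those of $a$ up to order $k$, by differentiating under the integral sign. These derivatives obey the chain rule, because the kernels do.

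**Lemma 4.1.** *Let $k\ge2$ and $I_k(0)<\infty$, and let $P$ be the Taylor polynomial of $w$ at $0$ of degree $k+2$. Then $w(z)-P(z)=o(|z|^{k+2})$. If $0\neq z_j\to0$ and*

$$(4.1.1)\qquad \limsup_{j}\int|y|^{2-k}|y-z_j|^{-2}\,d\mu(y)<\infty,$$

*then $D^\beta w(z_j)-D^\beta P(z_j)=o(|z_j|^{k+2-|\beta|})$ for $|\beta|\le3$.*

*Proof.* The corresponding remainder for $E(z-y)$ is at most $C|z|^{2-|\beta|}$ times

$$|z/y|^{k+1}\quad\text{if }|y|\ge2|z|,\qquad\qquad |z/y|^k+|z|/|y-z|\quad\text{if }|y|<2|z|.$$

The first bound is Taylor's theorem. For the second, subtract from $E$ the quadratic polynomial $\alpha_0(0)|\cdot|^2\log|z|$, which leaves the remainder unchanged, and estimate each term separately. The term $|z|/|y-z|$ is not needed when $\beta=0$.

The powers of $|z/y|$ have integrals $o(|z|^k)$ by dominated convergence. For $z=z_j$, Cauchy–Schwarz and (4.1.1) bound the last integral by $C\mu(B_{2|z|})^{1/2}|z|^{k/2}=o(|z|^k)$. □

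We shall straighten curves by conformal maps. A function of $z$ is said to *extend to the bidisc of radius $r$* if it is the restriction to $z^*=\bar z$ of a holomorphic function on $\{|z|,|z^*|<r\}$.

Suppose that $I_1(0)<\infty$ and that $W$ extends boundedly to the bidisc of radius $2r$. Let $p$ be holomorphic on $B_r$, with $p(0)=0$ and $|p'-1|\le\frac14$. Then $p$ is injective; let $\nu$ be the pullback of $\mu$ to $B_r$. With $\varrho=|p(\zeta)-p(y)|^2$, put $\kappa_0=\varrho\,\alpha_0(c\varrho^2)$ and $\kappa_1=\alpha_1(c\varrho^2)$. Then

$$(4.1.2)\qquad\begin{aligned} w(p(\zeta))&=h_0(\zeta)+\int\kappa_0(\zeta,y)\log|1-\zeta/y|\,d\nu(y),\\ a(p(\zeta))&=h_1(\zeta)+\frac1{2\pi}\int\kappa_1(\zeta,y)\log|1-\zeta/y|\,d\nu(y),\end{aligned}$$

where $h_i$ and $\kappa_i(\cdot,y)$ extend to the bidisc of radius $r-\eta$ with bound $C/\eta$, for every $0<\eta<r$.

To see this, note that for $y\in B_r$ the quotient $(p(\zeta)-p(y))/(\zeta-y)$ lies within $\frac14$ of $1$, and so has a bounded holomorphic logarithm. For $x\notin p(B_r)$, the function $p(\zeta)-x$ has a holomorphic logarithm whose derivative is at most $C/\eta$ on $B_{r-\eta}$. The constant $C$ depends only on bounds for $W$, $I_1(0)$, $c$, $\sup_S|x|$, $r$ and $1/r$.

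**Proposition 4.2.** *Suppose that $I_k(0)<\infty$ for every $k$, and that the Taylor series of $w$ at $0$ has the form*

$$\hat w=(x_2-\varphi(x_1))^d\,V,$$

*where $d\ge4$, and $\varphi=O(x_1^2)$ and $V$ are real formal series with $V(0)\ne0$. Then $0\notin S$.*

*Proof.* The argument repeats one cycle. A bound for a moment of $\mu$ confines $S$ to a thin sector about a curve. Positivity then bounds a moment of twice the order, and this allows the curve to be improved.

*Normalization.* By Lemma 4.1, $w=O(|z|^d)$ and $V(0)>0$. Moreover $g$ vanishes to order $d-4$, since its Taylor series is $(\Delta^2+c)\hat w$. Replace $w$ by $w(\lambda z)/(V(0)\lambda^d)$, with $\lambda$ small. Then $c$ becomes $c\lambda^4$. On any fixed disc or bidisc, the new $w$ and the extension of the new $g$ stay bounded as $\lambda\downarrow0$.

Restrict the new $\mu$ to a large fixed disc, and define $W=w-E*\mu$ anew. Interior analyticity estimates show that $W$ extends to the bidisc of radius $2$, with a bound independent of $\lambda$. Each $I_k(0)$ tends to $0$ with $\lambda$. Hence (4.1.2) holds for $\frac14\le r\le1$ with a constant independent of small $\lambda$. Below, $C$ depends only on that constant and on $d$.

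For a formal series $f=\sum f_{ij}\zeta^i\bar\zeta^j$, put

$$\|f\|_{n,r}=\sum_{i+j\le n}|f_{ij}|r^{i+j}.$$

These seminorms are submultiplicative, and they do not increase under restriction to the real axis. Let $\hat p(\zeta)=\zeta+i\varphi(\zeta)$, and let $p_k$ be its truncation at degree $k$. Writing $\zeta_2=\operatorname{Im}\zeta$, we have $\hat w\circ\hat p=\zeta_2^dU$ with $U(0)=1$. The series $\hat w\circ p_k$ agrees with $\zeta_2^dU$ through degree $k$.

*Two estimates.* Let $p,\nu$ be as in (4.1.2), and suppose that $\int(r/|y|)^nd\nu\le A$ with $A\ge1$. Put $r'=r-2\eta\ge\frac14$, and let $T$ be the truncation of $\hat w\circ p$ at degree $n-1$. We claim that

$$(4.2.1)\qquad \|\hat w\circ p\|_{n,r'}\le A(n/\eta)^C,\qquad |w\circ p-T|\le A(n/\eta)^C(|\zeta|/r')^n\ \text{ on }B_{r'}.$$

Cauchy's estimates bound $\|h_0\|_{\infty,r'}$ and $\|\kappa_0(\cdot,y)\|_{\infty,r'}$ by $C\eta^{-3}$. The Taylor polynomials of $\log|1-\zeta/y|$ of degree at most $n$ have norm at most $n(r/|y|)^n$. This proves the first estimate. It also bounds the terms of degree at least $n$ in $h_0$, and in $\kappa_0$ times the Taylor polynomial of degree $n-1$. The remainder of the logarithm is at most $Cn|\zeta/y|^n(1+|1-\zeta/y|^{-1})$. Since $|\kappa_0|\le C|\zeta-y|^2$, the second estimate follows.

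*The induction.* For $\frac12\le r\le1$ and $\theta\le\frac15$, let $\mathrm H(k,r,\theta)$ be the statement

$$\|p_k'-1\|_{k,r}\le\theta,\qquad\|U-1\|_{k-d,r}\le\theta,\qquad\int_{B_r}(r/|y|)^kd\nu_k\le1,$$

where $\nu_k$ is the pullback of $\mu$ by $p_k$. Put $l=k+\lfloor k/2\rfloor$. We prove that, for $k$ above a threshold independent of small $\lambda$,

$$(4.2.2)\qquad \mathrm H(k,r,\theta)\ \Longrightarrow\ \mathrm H(l,\ r-11k^{-1/2},\ \theta+k^{-2}).$$

Put $\eta=k^{-1/2}$ and $r_j=r-j\eta$. Then $(r_{j+1}/r_j)^{k/2}\le e^{-\sqrt k/2}$, which absorbs any factor $k^C$.

*Step 1: confinement.* At a point $y\in B_{r_3}$ in the support of $\nu_k$ we have $w(p_k(y))=0$. Apply (4.2.1) with $n=k$. Since $|T|\ge\frac34|\zeta_2|^d$, we get

$$|\operatorname{Im}y|^d\le k^C(|y|/r_2)^k\le k^Ce^{-\sqrt k/2}|y|^d .$$

Thus $|\operatorname{Im}y|\le k^{-2}|y|$, and so $\operatorname{Re}y^{-2k}\ge\frac34|y|^{-2k}$.

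*Step 2: a higher moment.* The series $\Delta\hat w$ is divisible by $(x_2-\varphi(x_1))^2$. Hence $(\Delta\hat w)(p_k(t))=O(t^{2k+2})$ for real $t$. Use (4.1.2) with radius $r_3$, and write $\kappa_1(t,y)=\sum_j b_j(y)t^j$. The vanishing of the coefficient of $t^n$, $n=2k$, gives

$$\Big|\int_{B_{r_3}}\sum_{j<n}b_j(y)\frac{\operatorname{Re}y^{j-n}}{n-j}\,d\nu_k\Big|\le k^Cr_4^{-n}.$$

The polynomials $p_k$ are uniformly bounded in the algebra norm $\sum(j+1)|f_j|r^j$. Since $c$ is as small as we please, $|b_0-1|+\sum_{j\ge1}(j+1)|b_j|r^j\le\frac14$. Also $n/(n-j)\le j+1$. By Step 1, the integrand is therefore at least $|y|^{-n}/(2n)$, and

$$(4.2.3)\qquad\int_{B_{r_3}}(r_4/|y|)^{2k}d\nu_k\le k^C .$$

*Step 3: the improved curve.* By (4.2.3) and (4.2.1), $\|\hat w\circ p_k\|_{2k,r_6}\le k^C$. Write $\hat p-p_k=iq$, so that $q$ is a real series of order at least $k+1$. Then

$$\omega:=\hat p^{-1}\circ p_k=\zeta-iq/p_k'+O(\zeta^{2k+1}),\qquad \hat w\circ p_k=(\operatorname{Im}\omega)^d\,U\circ\omega .$$

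On the real axis $\operatorname{Re}p_k'=1$, so there $\operatorname{Im}\omega=-q/|p_k'|^2+O(t^{2k+1})$. Expanding the $d$-th power, we find on the real axis

$$q=-\frac{|p_k'|^2}{d!\,U}\;\partial_{\zeta_2}^{\,d-1}(\hat w\circ p_k)+O(t^{2k+1}).$$

The last factor has order at least $k+1$. The coefficients of $q$ through degree $l$ thus involve $1/U$ only through degree $k-d$, and $\hat w\circ p_k$ only through degree $2k$. Since $\|1/U\|_{k-d,r}\le\frac43$, we obtain $\|q\|_{l,r_6}\le k^C$. As $q$ has no terms of degree at most $k$, it follows that

$$\|p_l'-p_k'\|_{l,r_7}\le k^{-2}.$$

*Step 4: the remaining bounds.* For $y'\in B_{r_8}$ we have $p_l(y')=p_k(y)$ with $|y-y'|\le2k^{-2}|y'|$. Thus (4.2.3) gives

$$\int_{B_{r_8}}(r_8/|y|)^{2k}d\nu_l\le k^C(r_8/r_4)^{2k}\le1 .$$

This implies the required moment bound, because $l\le2k$. Now (4.2.1), applied to $p_l$, gives $\|\zeta_2^dU\|_{l,r_{10}}\le k^C$. Exact division of a homogeneous polynomial of degree $m$ by $\zeta-\bar\zeta$ multiplies the sum of the moduli of its coefficients by at most $m$. Hence $\|U\|_{l-d,r_{10}}\le k^C$. At radius $r_{11}$, the terms of degree greater than $k-d$ therefore contribute at most $k^{-2}$. This proves (4.2.2).

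*Conclusion.* Choose $k_0$ above the threshold, and so large that along the sequence generated by $k\mapsto l$ we have $\sum11k^{-1/2}\le\frac14$ and $\sum k^{-2}\le\frac1{10}$. Then choose $\lambda$ so small that $\mathrm H(k_0,1,\frac1{10})$ holds. This is possible because $I_{k_0}(0)$ and each coefficient of $\varphi$ and of $U-1$ tend to $0$ with $\lambda$.

By (4.2.2), $\mathrm H(k,r,\theta)$ holds for arbitrarily large $k$ with $r\ge\frac34$. Hence $\mu(B_{1/4})\le\nu_k(B_{1/3})\le(4/9)^k$ for arbitrarily large $k$, so $\mu(B_{1/4})=0$. □

The hypotheses of Proposition 4.2 involve derivatives of every order. We next show that they follow from the accumulation of points satisfying conditions of low order.

**Proposition 4.3.** *There are at most countably many points $x\in S$ such that $g$ does not vanish identically near $x$, the cone $T_S(x)$ lies in a line, $w(y)=O(|y-x|^4)$, and $I_2(x)<\infty$.*

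*Proof.* Suppose otherwise. Then there are $\rho_0>0$ and an uncountable set $\Gamma$ of such points with three properties:

- $I_2$ is bounded on $\Gamma$;
- $g$ has the same order $m\ge0$ at every point of $\Gamma$;
- for $x\in\Gamma$, the set $S\cap B_{\rho_0}(x)$ lies in a double cone with vertex $x$ and half-angle $\frac1{10}$.

Keeping only condensation points, we may assume that $\Gamma$ has no isolated points. By Lemma 4.1, the derivatives of $w$ of order at most three vanish on $\Gamma$, and the quartic Taylor term is nonnegative.

Take any point of $\Gamma$ as the origin, with the tangent line to $S$ as the real axis. Choose $z_j\in\Gamma\setminus\{0\}$ tending to $0$, and put $t_j=\operatorname{Re}z_j$. By Lemma 4.1 with $k=2$, the quartic term $P_4$ satisfies $D^3P_4(z_j)=o(|z_j|)$. Hence $P_4=g(0)x_2^4/24$ and $g(0)\ge0$. Since the origin was arbitrary,

$$(4.3.1)\qquad\nabla a=0\quad\text{and}\quad D^2a\ge0\quad\text{on }\Gamma .$$

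If $m\ge1$, some derivative of $g$ of order $m-1$ vanishes on $\Gamma$ and has nonzero gradient at $0$. The $z_j$ then lie on an analytic arc $x_2=\varphi(x_1)$ with $\varphi=O(x_1^2)$. By the identity theorem, $g=(x_2-\varphi)^mg_1$ with $g_1(0)\ne0$.

*Step 1: all moments are finite.* Suppose that $k$ is even, that $I_k(0)<\infty$, and that (4.1.1) holds. This is true for $k=2$, and we prove it for $k+2$. Let $P$ now be the Taylor polynomial of $a$ at $0$ of degree $k$. Lemma 4.1 gives $P(z_j)=o(|t_j|^k)$ and $\nabla P(z_j)=o(|t_j|^{k-1})$.

If $m\ge1$, put $\phi=\varphi$. If $m=0$, let $x_2=\phi(x_1)$ be the analytic curve on which $\partial_2P=0$. In that case $\phi=O(x_1^2)$ and

$$P=P(x_1,\phi(x_1))+(x_2-\phi(x_1))^2V_1,\qquad V_1(0)>0.$$

In both cases $\operatorname{Im}z_j-\phi(t_j)=o(|t_j|^{k-1})$, and consequently $P(s,\phi(s))=O(s^{k+1})$. There are thus real numbers $\lambda_j\to0$, equal to $0$ if $m\ge1$, such that

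$$p(s)=s+i\phi(s)+i\lambda_js^{k/2}$$

maps $t=t_j$ to $z_j$. Put $b=a\circ p$ on the real axis. The derivatives of $b$ at $0$ of order less than $k$ vanish, and $b^{(k)}(0)\ge0$. By (4.3.1), $b'(t)=0$ and $b''(t)\ge0$.

Let $\mathcal Df$ be the sum of the residues of $f(s)s^{-k}(s-t)^{-2}$ at $0$ and $t$. This is a divided difference. It depends only on the $(k-1)$-jet of $f$ at $0$ and the $1$-jet at $t$, and we have

$$(4.3.2)\qquad\mathcal Db'=\frac{b^{(k)}(0)}{(k-1)!\,t^2}+\frac{b''(t)}{t^k}\ge0 .$$

We compute the same quantity from (4.1.2), with a small radius $\rho$ and $j$ large. The term $\mathcal Dh_1'$ is bounded independently of $j$.

For the kernel, cut $B_{2\rho}$ along a vertical slit running from $y$ away from the real axis. On the slit, $|s|\ge|y|$ and $|s-t|\ge|y-t|$. The holomorphic extension of $\kappa_1(s,y)$ from real $s$ equals $1$ at $s=y$. Deforming the contour onto $\partial B_{2\rho}$ and the slit, we get

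$$\Big|\mathcal D\,\partial_s\big[\kappa_1\log(1-s/y)\big]+\frac1{y^k(y-t)^2}\Big|\le\frac{C\rho}{|y|^k|y-t|^2}+C_\rho\big(1+\big|\log|y|\big|\big),$$

with constants independent of $j$, and $C$ independent of $\rho$.

Now let $y$ lie in the support of $\nu$. Both $0$ and $p(y)$ belong to the double cone at $z_j$, while $S$ is tangent to the real axis at $0$. Also $p'$ is uniformly close to $1$. For small $\rho$ and large $j$, the argument of $y^k(y-t)^2$ is therefore at most $\frac12$ in modulus. Taking real parts, integrating, and using (4.3.2), we find that $\int|y|^{-k}|y-t_j|^{-2}d\nu$ is bounded in $j$. This gives (4.1.1) for $k+2$, and Fatou's lemma gives $I_{k+2}(0)<\infty$.

*Step 2: the Taylor series factors.* The full series $\hat w$ is now defined. If $m=0$, let $x_2=\varphi(x_1)$ be the formal curve on which $\partial_2^3\hat w=0$. Then $\varphi=O(x_1^2)$, and by Lemma 4.1, $\operatorname{Im}z_j$ agrees with $\varphi(t_j)$ to every order. For all $m$, the same lemma now shows that $\partial_2^i\hat w(t,\varphi(t))=0$ for $i\le3$.

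Since $(\Delta^2+c)\hat w$ is the nonzero Taylor series of $g$, we can write $\hat w=(x_2-\varphi)^dV$, with $d\ge4$ and $V$ not divisible by $x_2-\varphi$. Modulo $(x_2-\varphi)^{d-3}$, the series of $g$ equals

$$d(d-1)(d-2)(d-3)(1+\varphi'^2)^2(x_2-\varphi)^{d-4}V .$$

Hence $d=m+4$ and $V(0)\neq0$. Proposition 4.2 gives $0\notin S$, a contradiction. □

## 5. PROTO-DIFFERENTIABILITY OF THE QUASI-SOLUTION MAPPING

**Theorem 5.1.** *Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz domain, let $\mathscr X$ be $H_0^2(\Omega)$ or $H^2(\Omega)\cap H^1_0(\Omega)$, and let $\psi\in H^2(\Omega)$ be negative on $\partial\Omega$. Let $-\mu\in N_K(\bar u)$ and $w=\bar u-\psi$. Suppose that, for some constant $c\ge0$, the distribution $\Delta^2w+cw-\mu$ is real analytic near $Z=\{w=0\}$.*

(a) *The functions $Q_t$ Mosco converge to the function $Q$ in (1.1.3). The mapping $N_K$ is proto-differentiable at $\bar u$ relative to $-\mu$, with proto-derivative $\frac12\partial Q$.*

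(b) *Let $\mathscr P$ be a Banach space and $R:\mathscr P\to\mathscr X$ a bounded linear mapping. Let $F:\mathscr P\times\mathscr X\to\mathscr X^*$ be semi-differentiable at $(0,\bar u)$, and put $\bar z=F(0,\bar u)-\mu$. Then*

$$G(p,z)=\{u\mid z-F(p,u)\in N_{K+Rp}(u)\}$$

*is proto-differentiable at $(0,\bar z)$ relative to $\bar u$, and*

$$G'_{(0,\bar z),\bar u}(p,z)=\{v\mid z-DF_{(0,\bar u)}(p,v)\in\tfrac12\partial Q(v-Rp)\}.$$

*Proof.* By Propositions 2.2, 3.1 and 3.3, part (a) will follow once we show that every $v$ with $Q(v)<\infty$ satisfies (3.3.1).

The measure $\sigma=|D^2v|^2dx+a^{-1}|\nabla v|^2\mu$ is finite. Quasi-every $x\in S$ is a Lebesgue point of $\nabla v$ with $\int_0^1\sigma(B_r(x))\,dr/r<\infty$. Consider such a point with $a(x)=0$ and $\nabla v(x)\ne0$, and center all discs there. We show that $x$ belongs to the countable set of Proposition 4.3. Since $v=0$ on $S$, the cone $T_S(x)$ lies in the line orthogonal to $\nabla v(x)$.

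Apply (2.4.1) to the components of $\nabla v$, and use $a\le CN(r)$ on $B_r$. This gives

$$|(\nabla v)_{B_r}|^2\mu(B_r)\le2\int_{B_r}|\nabla v-(\nabla v)_{B_r}|^2d\mu+2\int_{B_r}|\nabla v|^2d\mu\le CN(r)\sigma(B_r).$$

Hence, for small $r$ and with $C$ depending on $x$,

$$(5.1.1)\qquad\mu(B_r)\le CN(r)\sigma(B_r).$$

Since $a(x)=0$, Jensen's formula reads

$$a_{\partial B_r}=\frac1{2\pi}\int_0^r\Big[\mu(B_s)+\int_{B_s}(g-cw)\Big]\frac{ds}s .$$

Put $N^*(r)=\sup_{s\le r}N(s)$, which is finite because $w(y)=O(|y-x|^2)$. Insert Jensen's formula in (2.4.2). Using (5.1.1) and $\sup_{B_{4r}}w\le Cr^2N(4r)$, we obtain

$$(5.1.2)\qquad N^*(r)\le\varepsilon(r)N^*(4r)+Cr^2\sup_{B_{4r}}|g|,\qquad\varepsilon(r)\to0 .$$

Iteration gives $N^*(r)=O(r^2)$. Thus $w(y)=O(|y-x|^4)$. By (5.1.1), $\int_0^1\mu(B_r)r^{-3}dr<\infty$, that is, $I_2(x)<\infty$.

It remains to exclude the possibility that $g\equiv0$ near $x$. In that case (5.1.2) shows that $w$ vanishes to infinite order at $x$. Put $n=-\nabla v(x)/|\nabla v(x)|$. For small $r$ we have $v<0$ on $B_{r/2}(x+rn)$, so this disc misses $Z$. On it, $w>0$ and $\Delta^2w=-cw\le0$.

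The means of $\Delta w$ over concentric subdiscs are then nonincreasing in the radius $s$. By (2.4.2), so is $s^{-2}w_{B_s(x+rn)}$. Let $J(r)$ be the integral of $w$ over $B_{r/2}(x+rn)$. Since $B_{r/4}(x+rn)\subset B_{5r/12}(x+\frac56rn)$, we get $0<J(r)\le16J(5r/6)$. This is incompatible with vanishing to infinite order, and (a) is proved.

For (b), put $M(p,u)=N_K(u-Rp)$. Its graph is the image of $\mathscr P\times\operatorname{gph}N_K$ under a linear isomorphism. So $M$ is proto-differentiable, with proto-derivative $\frac12\partial Q(v-Rp)$, and [1, Theorem 4.1] applies. □

Only the reference equation is required to be analytic. The mapping $F$ may be nonlinear and nonmonotone, the obstacle may move in any direction of $\mathscr X$, and the solutions need not be unique. When they are unique and Lipschitz, more can be said.

**Corollary 5.2.** *Let $\Omega$, $\mathscr X$ and $\psi$ be as in Theorem 5.1, with $\Omega$ convex or of class $C^{1,1}$ if $\mathscr X=H^2\cap H_0^1$. For $c\ge0$ and $f\in\mathscr X^*$, let $u(f)$ minimize $\frac12\int(|\Delta u|^2+cu^2)-\langle f,u\rangle$ over $K$. Suppose that $\bar f-(\Delta^2+c)\psi$ is real analytic in $\Omega$, or merely near the contact set of $u(\bar f)$. Then $f\mapsto u(f)$ is Hadamard directionally differentiable at $\bar f$, from $\mathscr X^*$ to $\mathscr X$. Its derivative in the direction $h$ is the unique minimizer of*

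$$\frac12\int_\Omega(|\Delta v|^2+cv^2)+\frac12Q(v)-\langle h,v\rangle .$$

*Proof.* The quadratic form is coercive, so $u(\cdot)$ is Lipschitz. By Theorem 5.1(b), the minimizer $v$ belongs to the proto-derivative of $u(\cdot)$ at $h$. Thus for each $t_k\downarrow0$ there are $h_k\to h$ with $[u(\bar f+t_kh_k)-u(\bar f)]/t_k\to v$. By Lipschitz continuity, the same holds for every sequence $h_k\to h$. □

We close with two examples. The first gives the classical applications, and the second shows that analyticity matters.

**Example 5.3.** For $\mathscr X=H^2_0$ and $c=0$, Corollary 5.2 covers the clamped plate with any analytic load and any analytic obstacle that is negative on the boundary. The linearized plate is supported on $S$, where it is attached to rotational springs of stiffness $\mu/\Delta w$.

These springs do occur. Let $b$ vanish on the unit disc, and outside it let $b$ be the radial biharmonic function with $b=b'=b''=0$ and $b'''=1$ on the circle. Then $b\ge0$, and $\Delta^2b$ is arc length on the circle. Let $w$ equal $(|x|^2-1)^2+b$ near the circle and be smooth and positive elsewhere. Then $g=64$ near the circle, and $Q(v)=\frac18\int_{|x|=1}|\nabla v|^2$ on its domain.

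Next let $\Omega$ be convex or of class $C^{1,1}$, let $\alpha>0$, and consider the control problem

$$\text{minimize }\ \tfrac12\|y-y_d\|_{L^2}^2+\tfrac\alpha2\|q\|_{L^2}^2\quad\text{subject to}\quad-\Delta y=q,\quad y|_{\partial\Omega}=0,\quad y\ge\psi,$$

where $\psi\in H^2(\Omega)$ is analytic in $\Omega$ and negative on $\partial\Omega$. This is the case $\mathscr X=H^2\cap H^1_0$, $c=1/\alpha$, $f=y_d/\alpha$. The optimal control is therefore Hadamard directionally differentiable in $y_d$, from $L^2$ to $L^2$, at every target that is analytic in $\Omega$.

**Example 5.4.** Take $\mathscr X=H_0^2$, $c=0$ and $\psi=-1$. We construct $\bar f\in C_c^\infty(\Omega)$ at which the conclusion of Corollary 5.2 fails.

Let $I\subset\Omega$ be a closed segment, which we place on the $x_1$-axis, and let $\Lambda(v)$ be the mean of $\partial_2v$ over $I$. Take cutoffs $\chi,\chi_1\in C_c^\infty(\Omega)$ with values in $[0,1]$, such that $\chi=1$ near $I$ and $\chi_1=1$ on $\operatorname{supp}\chi$. Let $(y_j)$ be dense in $I$. Points have zero capacity, so Proposition 2.3 gives smooth functions $\chi=\pi_0\ge\pi_1\ge\dots\ge0$, with $\pi_j=0$ near $y_j$, such that $x_2\pi_j\to v^*$ in $\mathscr X$ and $\Lambda(v^*)>\frac12$.

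Choose closed discs $D_j\subset B_{1/j}(y_j)$ on which $\pi_j=0$, with disjoint doubles contained in $\{x_2>0,\ \chi=1\}$. By rescaling and cutting off $b$, we obtain $b_j\ge0$, supported in the double of $D_j$ and zero on $D_j$, such that $\Delta^2b_j$ is arc length on $\partial D_j$ plus a smooth function.

Put $\tau_0=1$ and $J_0=0$. Given $\tau_{k-1}$, there are $J_k>J_{k-1}$ and $\delta_k>0$ such that $\Lambda(v)\le\frac14$ whenever $\|v\|\le\|v^*\|+1$ and

$$(5.4.1)\qquad v\ge-\delta_k\ \text{ on }\operatorname{supp}\chi\cap\{-\tfrac12\tau_{k-1}\le x_2\le0\},\qquad\min_{\partial D_j}v\le\delta_k\ \text{ for }j\le J_k .$$

Otherwise a weak limit would vanish on $I$, be nonnegative just below $I$, and have $\Lambda\ge\frac14$, which is impossible. Choose $0<\tau_k<\tau_{k-1}/2$ with $\tau_k\|\pi_{J_k}\|\le1/k$. Let $h_k(x_2)$ be smooth with values in $[0,1]$, equal to $1$ for $x_2\le-\tau_k$ and to $0$ for $x_2\ge-\tau_k/2$.

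Now choose positive numbers $m_1,s_1,\varepsilon_1,t_1,m_2,s_2,\dots$ in this order, each sufficiently small in terms of its predecessors, and put

$$w=1-\chi_1+\chi_1\sum_k\varepsilon_kh_k+\sum_km_k\sum_{J_{k-1}<j\le J_k}b_j .$$

Then $\Delta^2w=\mu+\bar f$, where $\mu$ is the corresponding sum of arc lengths and $\bar f\in C_c^\infty(\Omega)$. Since $w\ge0$ vanishes on the support of $\mu$, we have $u(\bar f)=w-1$.

The functions $v_k=(x_2+\tau_k)\pi_{J_k}$ converge to $v^*$. They satisfy $w+t_kv_k\ge0$ because $t_k\ll\varepsilon_k$, and $Q_{t_k}(v_k)\to0$ because $m_{k+1}\ll t_k$. On the other hand, $\varepsilon_k\ll s_k\ll m_k$ ensures that $Q_{s_k}(v)\le1$ implies (5.4.1). Hence $\liminf Q_{s_k}(v_k')\ge1$ for every sequence $v_k'\to v^*$.

Thus $Q_t$ has no Mosco limit, and by Proposition 2.2, $N_K$ is not proto-differentiable at $u(\bar f)$ relative to $-\mu$. Proto-differentiability is preserved under inversion and under addition of a bounded linear mapping [1, Propositions 2.3 and 3.4]. So $u(\cdot)$ is not proto-differentiable at $\bar f$ and, being Lipschitz, is not directionally differentiable there.

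## REFERENCES

1. A. B. Levy and R. T. Rockafellar, *Sensitivity analysis of solutions to generalized equations*, Trans. Amer. Math. Soc. **345** (1994), 661–671.
2. F. Mignot, *Contrôle dans les inéquations variationelles elliptiques*, J. Funct. Anal. **22** (1976), 130–185.
3. A. Haraux, *How to differentiate the projection on a convex set in Hilbert space. Some applications to variational inequalities*, J. Math. Soc. Japan **29** (1977), 615–631.
4. M. Rao and J. Sokołowski, *Sensitivity analysis of unilateral problems in $H^2_0(\Omega)$ and applications*, Numer. Funct. Anal. Optim. **14** (1993), 125–143.
5. I. N. Figueiredo and C. F. Leal, *Sensitivity analysis of a nonlinear obstacle plate problem*, ESAIM Control Optim. Calc. Var. **7** (2002), 135–155.
6. C. N. Do, *Generalized second-order derivatives of convex functions in reflexive Banach spaces*, Trans. Amer. Math. Soc. **334** (1992), 281–301.
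7. C. Christof and G. Wachsmuth, *Differential sensitivity analysis of variational inequalities with locally Lipschitz continuous solution operators*, Appl. Math. Optim. **81** (2020), 23–62.
8. C. Christof and G. Wachsmuth, *No-gap second-order conditions via a directional curvature functional*, SIAM J. Optim. **28** (2018), 2097–2130.
9. H. Kawasaki, *An envelope-like effect of infinitely many inequality constraints on second-order necessary conditions for minimization problems*, Math. Programming **41** (1988), 73–96.
10. J. F. Bonnans and A. Shapiro, *Perturbation analysis of optimization problems*, Springer, New York, 2000.
11. M. Sakai, *Regularity of a boundary having a Schwarz function*, Acta Math. **166** (1991), 263–297.
12. D. R. Adams and L. I. Hedberg, *Function spaces and potential theory*, Springer, Berlin, 1996.
13. J. Frehse, *On the regularity of the solution of the biharmonic variational inequality*, Manuscripta Math. **9** (1973), 91–103.
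14. L. A. Caffarelli and A. Friedman, *The obstacle problem for the biharmonic operator*, Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4) **6** (1979), 151–184.
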